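# A Two-Segment Minimax Theorem for Vector-Valued Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a continuous function on a product of compact convex sets, with values in a locally convex space ordered by a closed, pointed, convex cone $C$ with interior points. For $f$ properly quasi $C$-concave in the first variable and $C$-convex in the second, Ferro proved that every maximin value dominates a minimax value, under an additional global hypothesis (H). We prove that this conclusion holds on all products of compact convex subsets if and only if it holds on all products of two segments, and that it then improves to an equality of sets. The reduction to segments is also valid for $f$ that is $C$-concave in the first variable, with weakly maximal points in the minimax set, provided that $f$ is affine or strictly $C$-convex in the second variable and that this variable lies in a locally convex space. For biaffine functions, the resulting test is the absence of one $2\times2$ pattern. For $C^2$ functions in finite dimensions that are strongly convex in the second variable, both tests reduce to a pointwise inequality.

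**Key Words.** Minimax theorems, vector-valued optimization, subgames, games with vector payoffs.

## 1. Introduction

A continuous real function that is quasiconcave in $x$ and convex in $y$ satisfies the minimax equality on every product of compact convex sets. For vector-valued functions, convexity is not enough. Ferro (Ref. 1) obtained the inclusion

$$\operatorname{Max}\bigcup_{x\in X_0}\operatorname{Min}_w f(x,Y_0)\subset \operatorname{Min}\bigcup_{y\in Y_0}\operatorname{Max} f(X_0,y)+C$$

under an extra hypothesis (H), and showed that it may fail otherwise. To check (H) directly, one must first find the set on the left.

Related results in Refs. 2–4 rest on cone saddle points, which compare a saddle value with some maximin and some minimax value. Further inclusions for vector-valued and set-valued mappings appear in Refs. 5–7, where hypotheses like (H) recur. Ref. 8 assumes instead that the ordering of one player's strategies does not depend on the other's choice, much as in condition (i) of Ref. 1, Proposition 4.1.

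Condition (iii) of that proposition suggests a question. It involves $X_0$ only through its segments, but it uses all of $Y_0$. *Can $Y_0$ be cut down to segments as well?* This is not clear, since restricting $y$ to a segment creates new weakly minimal points, and these may dominate the old ones.

The closest precedent is Shapley's theorem that a real matrix has a saddle point if all its $2\times2$ submatrices have one (Ref. 9). See Ref. 10 for bimatrix games and Ref. 11 for a description of minimax on all subgames of certain infinite $0/1$ games. These results concern scalar payoffs. We know of no counterpart for Ferro's inclusion, and of no necessary and sufficient local condition for it to hold on all subgames.

Section 2 contains the main tool, a fixed-point lemma. In Section 3, we answer the question affirmatively under Ferro's hypotheses. We also treat the concave-convex case proposed in Section 4 of Ref. 1, for payoffs affine or strictly convex in $y$ and with $\operatorname{Max}_w$ in place of the inner $\operatorname{Max}$. Section 4 gives the pointwise criterion and examples. The two-segment test is sufficient for (H) on $X_0\times Y_0$; it is necessary only for (H) on all subgames.

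## 2. Notation and Preliminary Results

Let $V\ne\{0\}$ be a real locally convex Hausdorff space and $C\subset V$ a closed, pointed, convex cone with nonempty interior. Fix $e\in\operatorname{int}C$, and let $C^*$ be the set of continuous linear functionals that are nonnegative on $C$. We write $v\le v'$ if $v'-v\in C$, and $v<_wv'$ if $v'-v\in\operatorname{int}C$. A point $v\in B$ belongs to $\operatorname{Min}B$ if $B\cap(v-C)=\{v\}$, and to $\operatorname{Min}_wB$ if $B\cap(v-\operatorname{int}C)=\emptyset$. The sets $\operatorname{Max}B$ and $\operatorname{Max}_wB$ are defined symmetrically.

A function $\psi$ on a convex set is *$C$-convex* if

$$\psi((1-\theta)u+\theta u')\le(1-\theta)\psi(u)+\theta\psi(u'),\qquad 0<\theta<1.$$

It is *strictly $C$-convex* if $<_w$ holds here whenever $u\neq u'$, and *$C$-concave* if $-\psi$ is $C$-convex. It is *properly quasi $C$-concave* if every $z\in[u,u']$ satisfies $\psi(z)\ge\psi(u)$ or $\psi(z)\ge\psi(u')$. We say that $\psi$ *increases strictly along* $[a,b]$ if $\psi(u)<_w\psi(u')$ whenever $u$ strictly precedes $u'$ on the way from $a$ to $b$. The notation $(a,b)$ stands for the open segment between distinct points.

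Throughout, $X_0,Y_0$ are nonempty compact convex subsets of Hausdorff topological vector spaces $X,Y$, and $f:X_0\times Y_0\to V$ is continuous. We use two sets of hypotheses, of which the first is Ferro's.

**(A)** Each $f(\cdot,y)$ is properly quasi $C$-concave, and each $f(x,\cdot)$ is $C$-convex.

**(B)** Each $f(\cdot,y)$ is $C$-concave, each $f(x,\cdot)$ is affine or strictly $C$-convex, and $Y$ is locally convex.

A *subgame* is a product $P\times Q$ of nonempty compact convex subsets of $X_0$ and $Y_0$. It is a *rectangle* if $P$ and $Q$ are segments, possibly degenerate. We call $y\in Q$ an *efficient reply* to $x$ in $Q$ if $f(x,y)\in\operatorname{Min}_wf(x,Q)$, and we put

$$\Gamma(P,Q)=\bigcup_{x\in P}\operatorname{Min}_wf(x,Q),\qquad \Delta(P,Q)=\bigcup_{y\in Q}\operatorname{Max}_wf(P,y).$$

The pairs $(x,y)$ in which $y$ is not an efficient reply form an open subset of $P\times Q$. Hence $\Gamma(P,Q)$ is compact, and likewise $\Delta(P,Q)$. We consider three properties of a subgame:

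$$\text{(H)}\quad \operatorname{Max}\Gamma(P,Q)\subset\operatorname{Min}_wf(x,Q)+C\quad\text{for every }x\in P;$$

$$\text{(M)}\quad \operatorname{Max}\Gamma(P,Q)\subset\operatorname{Min}\bigcup_{y\in Q}\operatorname{Max}f(P,y)+C;$$

$$(\mathrm M_w)\quad \operatorname{Max}\Gamma(P,Q)\subset\operatorname{Min}\Delta(P,Q)+C.$$

**Lemma 2.1.** (Ref. 1, Lemmas 2.1–2.3 and Theorem 3.1.)

(a) If $B\subset V$ is compact, then $B\subset\operatorname{Min}B+C$ and $B\subset\operatorname{Max}B-C$.

(b) Under (A), $f(P,y)$ has a greatest element $\phi_P(y)$, and $\phi_P$ is continuous and $C$-convex.

(c) Under (A), (H) implies (M) on any subgame.

Under (A), property (M) therefore says that $\operatorname{Max}\Gamma(P,Q)\subset\phi_P(Q)+C$. Since $\phi_P(y)\ge f(x,y)$ for $x\in P$, it implies (H), so the two properties are equivalent. In this setting, we also write

$$\Sigma(P,Q)=\operatorname{Min}_w\phi_P(Q).$$

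**Lemma 2.2.** Let $\psi$ be $C$-convex and $z\in(y_1,y_0)$.

(a) If $\psi(y_1)<_w\psi(y_0)$, then $\psi(z)<_w\psi(y_0)$.

(b) If $\psi(y_1)<_w\psi(z)$, then $\psi$ increases strictly along $[z,y_0]$.

**Proof.** Write $z=(1-\theta)y_1+\theta y_0$. Convexity gives

$$\psi(y_0)-\psi(z)\ge(1-\theta)(\psi(y_0)-\psi(y_1)),$$
$$\theta(\psi(y_0)-\psi(z))\ge(1-\theta)(\psi(z)-\psi(y_1)).$$

The first inequality proves (a). Under the hypothesis of (b), the second one, applied to $y_1,z,u$, shows that $\psi(y_1)<_w\psi(u)$ for all $u\in[z,y_0]$. Applied to $y_1,u,u'$, it then gives $\psi(u)<_w\psi(u')$ for $u'$ beyond $u$. □

The next lemma combines Browder's partition-of-unity argument (Ref. 12) with the idea of the Leray–Schauder alternative.

**Lemma 2.3.** Let $\Phi:Y_0\times Y_0\to V$ be continuous and $C$-convex in the second variable. Let $g:Y_0\to Y_0$ be continuous, with values in the convex hull of a finite subset of $Y_0$. Let $K\subset O\subset Y_0$, with $K$ closed and $O$ relatively open. Suppose that $z\in K$ in each of the following cases:

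(i) $z=g(z)$;

(ii) $z\in O$, and some $y_1\in Y_0$ satisfies $z\in(y_1,g(z))$ and $\Phi(z,y_1)<_w\Phi(z,z)$.

Then there exists $z\in K$ with $\Phi(z,z)\in\operatorname{Min}_w\Phi(z,Y_0)$.

**Proof.** Otherwise, $K$ is covered by finitely many open sets

$$U_j=\{z\in O:\Phi(z,w_j)<_w\Phi(z,z)\},\qquad w_j\in Y_0,\quad 1\le j\le n.$$

Put $U_0=Y_0\setminus K$, and take a partition of unity $p_0,\dots,p_n$ on $Y_0$ subordinate to $U_0,\dots,U_n$. The continuous mapping

$$z\mapsto p_0(z)g(z)+\sum_{j\ge1}p_j(z)w_j$$

sends $Y_0$ into a polytope contained in $Y_0$. By Brouwer's theorem, it has a fixed point $z$.

If $p_0(z)=1$, then $z\in U_0$ and $z=g(z)$, contrary to (i). So $p_0(z)<1$ and $z\in O$. By convexity, the point

$$y_1=(1-p_0(z))^{-1}\sum_{j\ge1}p_j(z)w_j$$

satisfies $\Phi(z,y_1)<_w\Phi(z,z)$. In particular $y_1\ne z$, so $p_0(z)>0$ and $z\in(y_1,g(z))$. Now (ii) gives $z\in K$, whereas $p_0(z)>0$ gives $z\notin K$. □

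A special case explains why segments suffice. Let $\psi$ be continuous and $C$-convex on $Y_0$. Take $\Phi(z,y)=\psi(y)$, $g\equiv y_0$, $O=Y_0$, and let $K$ be the set of $z$ such that $\psi$ is nondecreasing along $[z,y_0]$. Lemmas 2.2(b) and 2.3 show that every $y_0$ is joined to a weak minimizer of $\psi$ by a single segment on which $\psi$ is monotone.

We need one more auxiliary fact, for which we claim no novelty.

**Lemma 2.4.** Under (A), $\Sigma(P,Q)\subset\Gamma(P,Q)$.

**Proof.** Let $\beta=\phi_P(\bar y)\in\Sigma(P,Q)$ with $\bar y\in Q$. The set $M=\{x\in P:f(x,\bar y)=\beta\}$ is nonempty and compact, and it is convex by proper quasi $C$-concavity. Suppose that $\beta\notin\operatorname{Min}_wf(x,Q)$ for every $x\in M$.

The function $\sigma(v)=\inf\{t:v\le\beta+te\}$ is finite, continuous, convex, and order preserving, and $\sigma(v)<0$ if and only if $v<_w\beta$ (see Ref. 13). Thus $\sigma\circ f$ is continuous, quasiconcave in $x$, and convex in $y$. Sion's theorem (Ref. 14) gives

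$$\min_{y\in Q}\max_{x\in M}\sigma(f(x,y))=\max_{x\in M}\min_{y\in Q}\sigma(f(x,y))<0.$$

So, for some $y_1\in Q$, the relatively open set $W=\{x\in P:f(x,y_1)<_w\beta\}$ contains $M$.

Put $y_\theta=(1-\theta)\bar y+\theta y_1$, and choose $x_\theta\in P$ with $f(x_\theta,y_\theta)=\phi_P(y_\theta)$. As $\theta\to0$, every cluster point of $x_\theta$ lies in $M$. Hence $x_\theta\in W$ for some $\theta\in(0,1)$, and

$$\phi_P(y_\theta)\le(1-\theta)f(x_\theta,\bar y)+\theta f(x_\theta,y_1)<_w\beta.$$

This contradicts $\beta\in\Sigma(P,Q)$. □

## 3. Minimax Theorems

**Theorem 3.1.** Under (A), the following statements are equivalent:

(a) (M) holds on every rectangle;

(b) (H) and (M) hold on every subgame;

(c) on every subgame,

$$\operatorname{Max}\bigcup_{x\in P}\operatorname{Min}_wf(x,Q)=\operatorname{Max}\operatorname{Min}_w\bigcup_{y\in Q}\operatorname{Max}f(P,y).$$

Moreover, for any $v\in C$, if the inclusion

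$$\Gamma(P,Q)\subset\Sigma(P,Q)+v-C\tag{1}$$

holds on every rectangle, then it holds on every subgame.

**Proof.** Suppose either that (1) holds on every rectangle, or that (a) holds and $v=0$. We show that (1) holds on every subgame. The hypotheses pass to subgames, so it is enough to consider $X_0\times Y_0$. Write $\phi=\phi_{X_0}$.

Let $\gamma=f(x_0,y_0)$, where $y_0$ is an efficient reply to $x_0$ in $Y_0$. We apply Lemma 2.3 with

$$\Phi(z,y)=\phi(y),\qquad g\equiv y_0,\qquad O=Y_0,\qquad K=\{z:\gamma\le\phi(z)+v\}.$$

Condition (i) holds because $\gamma\le\phi(y_0)$. To verify (ii), let $z\in(y_1,y_0)$ and $\phi(y_1)<_w\phi(z)$. Choose $x_1$ with $f(x_1,z)=\phi(z)$, and put

$$I=[x_0,x_1],\qquad J=[z,y_0].$$

Note that $\gamma\in\Gamma(I,J)$. Since

$$f(x_1,y_1)\le\phi(y_1)<_w\phi(z)=f(x_1,z),$$

Lemma 2.2(b) shows that $f(x_1,\cdot)$ increases strictly along $[z,y_0]$. Therefore,

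$$\phi_I(z)=\phi(z)<_wf(x_1,y)\le\phi_I(y),\qquad y\in J\setminus\{z\}.\tag{2}$$

In particular, $\Sigma(I,J)=\{\phi(z)\}$. If (1) holds on $I\times J$, this already gives $z\in K$.

Suppose instead that (M) holds on $I\times J$. Choose $\alpha\in\operatorname{Max}\Gamma(I,J)$ with $\gamma\le\alpha$, and write $\alpha=f(x,y)$, where $x\in I$ and $y$ is an efficient reply to $x$ in $J$. By (M) and (2), $\phi(z)\le\alpha$. Hence

$$f(x,y_1)\le\phi(y_1)<_w\phi(z)\le f(x,y).$$

If $y\ne z$, then $z\in(y_1,y)$, and Lemma 2.2(a) gives $f(x,z)<_wf(x,y)$. This is impossible for an efficient reply in $J$. So $y=z$ and $\gamma\le f(x,z)\le\phi(z)$, and again $z\in K$.

Lemma 2.3 now provides $z\in K$ with $\phi(z)\in\Sigma(X_0,Y_0)$. This proves (1).

(a)⇒(c). On every subgame, we have $\Gamma\subset\Sigma-C$ by the above, and $\Sigma\subset\Gamma$ by Lemma 2.4. If $\alpha\in\operatorname{Max}\Gamma$, then $\alpha\le\beta$ for some $\beta\in\Sigma\subset\Gamma$; so $\alpha=\beta\in\operatorname{Max}\Sigma$. Conversely, let $\beta\in\operatorname{Max}\Sigma$ and $\beta\le\gamma\in\Gamma$. Then $\gamma\le\beta'$ for some $\beta'\in\Sigma$, whence $\beta=\gamma=\beta'$. Thus $\operatorname{Max}\Gamma=\operatorname{Max}\Sigma$.

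(c)⇒(b). We have $\operatorname{Max}\Gamma(P,Q)\subset\phi_P(Q)$, which gives (M) and (H).

(b)⇒(a) is trivial. □

The last assertion of the theorem says that an error measured on rectangles does not grow on passing to the whole game, whatever the dimensions. If each $f(x,\cdot)$ is strictly $C$-convex, then so is $\phi_P$, and $\operatorname{Min}_w\phi_P(Q)=\operatorname{Min}\phi_P(Q)$. In that case, (c) states that the maximin set and the minimax set coincide.

We turn to hypothesis (B). Now $f(P,y)$ need not have a greatest element, and we use the moving base point $g(z)$ allowed in Lemma 2.3. Consider the following condition.

**(S)** Let $x_0,x_1\in X_0$ and $z,y_0\in Y_0$. Suppose that $f(\cdot,y)$ increases strictly along $[x_0,x_1]$ for every $y\in[z,y_0]$, that $f(x_1,\cdot)$ increases strictly along $[z,y_0]$, and that $y_0$ is an efficient reply to $x_0$ in $[z,y_0]$. Then $f(x_0,y_0)\le f(x_1,z)$.

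**Theorem 3.2.** Under (B), the following statements are equivalent:

(a) $(\mathrm M_w)$ holds on every rectangle;

(b) (S) holds;

(c) on every subgame, each $\alpha\in\operatorname{Max}\Gamma(P,Q)$ is a weak saddle value; that is, for some $(x,y)\in P\times Q$,

$$\alpha=f(x,y)\in\operatorname{Min}_wf(x,Q)\cap\operatorname{Max}_wf(P,y);$$

(d) $(\mathrm M_w)$ holds on every subgame.

**Proof.** (a)⇒(b). With the data of (S), put $I=[x_0,x_1]$ and $J=[z,y_0]$. Then

$$\Delta(I,J)=f(x_1,J)\subset f(x_1,z)+C.$$

Choose $\alpha=f(x,y)\in\operatorname{Max}\Gamma(I,J)$ with $f(x_0,y_0)\le\alpha$, where $y$ is an efficient reply to $x$ in $J$. By $(\mathrm M_w)$, $f(x_1,z)\le\alpha$. If $x\neq x_1$, then $f(x,z)<_wf(x_1,z)\le f(x,y)$, which is impossible. Hence $x=x_1$. The only efficient reply to $x_1$ in $J$ is $z$, so $\alpha=f(x_1,z)$.

(b)⇒(c). Again it suffices to treat $X_0\times Y_0$. Let $\alpha\in\operatorname{Max}\Gamma(X_0,Y_0)$, say $\alpha\in\operatorname{Min}_wf(x_0,Y_0)$, and put

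$$G=\{y\in Y_0:f(x_0,y)=\alpha\}.$$

This set is nonempty and compact. It is convex if $f(x_0,\cdot)$ is affine, and it is a single point if $f(x_0,\cdot)$ is strictly $C$-convex. Suppose, by contradiction, that $\alpha\notin\operatorname{Max}_wf(X_0,u)$ for every $u\in G$.

By continuity and compactness, there are $\eta>0$ and an open, convex, symmetric neighborhood $N$ of $0$ in $Y$ with the following property. For each $u\in G$, some $x_u\in X_0$ satisfies

$$f(x_u,y)\ge f(x_0,y)+\eta e,\qquad y\in Y_0\cap(u+2N).$$

Cover $G$ by sets $u_i+N$, with $u_1,\dots,u_n\in G$. Choose a relatively open set $O\supset G$ in $Y_0$ whose closure lies in their union. Take a partition of unity $p_0,\dots,p_n$ on $Y_0$ subordinate to

$$Y_0\setminus\operatorname{cl}O,\quad Y_0\cap(u_1+N),\ \dots,\ Y_0\cap(u_n+N).$$

With $u_0=u_1$, define

$$g(z)=\sum_ip_i(z)u_i\in G,\qquad \xi(z)=\sum_ip_i(z)x_{u_i},\qquad \xi_\varepsilon(z)=(1-\varepsilon)x_0+\varepsilon\xi(z).$$

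If $z\in O$ and $p_i(z)>0$, then $[z,g(z)]\subset z+N\subset u_i+2N$. By $C$-concavity,

$$f(\xi(z),y)\ge f(x_0,y)+\eta e,\qquad z\in O,\ y\in[z,g(z)].$$

On the other hand, for small $\varepsilon>0$, compactness gives $f(\xi_\varepsilon(z),y)<_wf(x_0,y)+\eta e$ for all $z,y\in Y_0$. Applying Lemma 2.2(b) to $-f(\cdot,y)$, we obtain that

$$f(\cdot,y)\text{ increases strictly along }[x_0,\xi_\varepsilon(z)],\qquad z\in O,\ y\in[z,g(z)].\tag{3}$$

Next, let

$$K_\varepsilon=\{z\in Y_0:\alpha\le f(\xi_\varepsilon(z),z)\le f(\xi_\varepsilon(z),g(z))\}.$$

The set of pairs $(\varepsilon,z)\in[0,1]\times Y_0$ with $z\in K_\varepsilon$ is compact, and $K_0=G\subset O$. So we may fix $\varepsilon>0$ such that (3) holds and $K_\varepsilon\subset O$.

We apply Lemma 2.3 with $\Phi(z,y)=f(\xi_\varepsilon(z),y)$ and $K=K_\varepsilon$. If $z=g(z)$, then $z\in G$, and (3) gives $z\in K$. If $z$ is as in (ii), then $f(\xi_\varepsilon(z),\cdot)$ increases strictly along $[z,g(z)]$ by Lemma 2.2(b). Also, $g(z)\in G$ is an efficient reply to $x_0$. By (3) and (S),

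$$\alpha=f(x_0,g(z))\le f(\xi_\varepsilon(z),z)\le f(\xi_\varepsilon(z),g(z)),$$

so $z\in K$.

The lemma thus yields $z\in K$ with $f(\xi_\varepsilon(z),z)\in\Gamma(X_0,Y_0)$. This value dominates $\alpha$, so it equals $\alpha$ by maximality. Since $z\in O$, (3) gives $f(x_0,z)<_w\alpha$, contrary to $\alpha\in\operatorname{Min}_wf(x_0,Y_0)$.

(c)⇒(d) follows from Lemma 2.1(a) applied to $\Delta(P,Q)$, and (d)⇒(a) is trivial. □

For matrix games with vector payoffs, we obtain a criterion that involves only four mixed strategies.

**Corollary 3.1.** Let $Y$ be locally convex and let $f$ be affine in each variable. Then $(\mathrm M_w)$ holds on every subgame if and only if there are no $x,x'\in X_0$ and $y,y'\in Y_0$ such that

$$f(x,y)<_wf(x',y),\qquad f(x',y')<_wf(x',y),\qquad f(x,y)-f(x,y')\in\partial C\setminus\{0\}.\tag{4}$$

**Proof.** We show that (S) is equivalent to the absence of (4).

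Suppose that (S) and (4) both hold, and put $c=f(x,y)-f(x,y')$. Choose $z=(1-\eta)y+\eta y'$, with $\eta>0$ so small that $f(x,u)<_wf(x',u)$ for all $u\in[z,y]$. Let $x_\varepsilon=(1-\varepsilon)x+\varepsilon x'$, $0<\varepsilon<1$. Then $f(x_\varepsilon,y)-f(x_\varepsilon,y')\in\operatorname{int}C$, so $f(x_\varepsilon,\cdot)$ increases strictly along $[z,y]$. Since $c\in\partial C$, the point $y$ is an efficient reply to $x$ in $[z,y]$. By (S), $f(x,y)\le f(x_\varepsilon,z)$. Letting $\varepsilon\to0$ gives $-\eta c\in C$, which contradicts $c\in C\setminus\{0\}$.

Conversely, suppose that (4) never occurs, and take data as in (S). We may assume $z\ne y_0$. Put

$$x_s=(1-s)x_0+sx_1,\qquad c(s)=f(x_s,y_0)-f(x_s,z).$$

Then $c(0)\notin\operatorname{int}C$ and $c(1)\in\operatorname{int}C$. At the largest $s\in[0,1]$ with $c(s)\notin\operatorname{int}C$, we have $s<1$ and $c(s)\in\partial C$. If $c(s)\ne0$, the points $x_s,x_1,y_0,z$ satisfy (4). So $c(s)=0$, and

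$$f(x_0,y_0)\le f(x_s,y_0)=f(x_s,z)\le f(x_1,z).\qquad\square$$

For $V=R$, the set $\partial C\setminus\{0\}$ is empty, and we recover von Neumann's theorem.

## 4. A Pointwise Criterion and Remarks

We first show that the test may fail for a biaffine function, and that (H) on the whole game does not imply it.

**Example 4.1.** Let $V=R^2$, $C=R^2_+$, $X_0=[0,2]$, $Y_0=[0,1]$, and

$$f(x,y)=(x+xy,\ y+x/2).$$

Both (A) and (B) hold. For $P=[0,r]$ with $0<r\le2$, we have

$$\Gamma(P,Y_0)=(\{0\}\times[0,1])\cup\{(x,x/2):0<x\le r\},$$

and the minimax set, formed with either $\operatorname{Max}$ or $\operatorname{Max}_w$, is $\{(r,r/2)\}$. So (H) holds for $r=2$. For $r<2$, the point $(0,1)$ is a maximin value, and both (M) and $(\mathrm M_w)$ fail.

Now let $X,Y,V$ be finite-dimensional, let $f$ be of class $C^2$ near $X_0\times Y_0$, and suppose that $f$ is strongly convex in $y$, in the sense that

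$$D^2_{yy}f(x,y)[d,d]\in\operatorname{int}C,\qquad (x,y)\in X_0\times Y_0,\quad d\ne0.\tag{5}$$

Given $x\pm h\in X_0$, $y\pm d\in Y_0$, and $\lambda\in C^*$, evaluate at $(x,y)$ the quantities

$$b=D_xf[h],\quad c=D_yf[d],\quad m=\lambda(D^2_{xy}f[h,d]),\quad q=\lambda(D^2_{yy}f[d,d]).$$

We consider the following conditions, required for all such data:

**(D)** if $b\in C$, $c\in C$, and $\lambda(c)=0$, then $qb-mc\in C$;

**(D°)** if $b\in\operatorname{int}C$, $c\in C$, and $\lambda(c)=0$, then $qb-mc\in C$.

**Theorem 4.1.** Assume the smoothness hypotheses above and (5).

(a) Under (A), (H) and (M) hold on every subgame if and only if (D) holds.

(b) Under (B), $(\mathrm M_w)$ holds on every subgame if and only if (D°) holds.

**Proof.** *Sufficiency.* By Theorems 3.1 and 3.2, it is enough to consider a rectangle $I\times J$. If one side is a point, the inclusions are immediate. Otherwise, parametrize the sides affinely by $s,t\in[0,1]$, and write $F(s,t)$ for $f$.

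Let $\Lambda=\{\lambda\in C^*:\lambda(e)=1\}$, a compact convex set. By (5), $\lambda F_{tt}$ has a positive lower bound independent of $\lambda\in\Lambda$. Hence $\lambda F(s,\cdot)$ has a unique minimizer $t_\lambda(s)$, which is continuous in $\lambda$ and Lipschitz in $s$, uniformly in $\lambda$. By separation, the efficient replies to $s$ are exactly the points $t_\lambda(s)$. They form an interval $[t^-(s),t^+(s)]$ with Lipschitz endpoints.

Let $\alpha=F(s_0,t_0)\in\operatorname{Max}\Gamma(I,J)$, with $t_0$ an efficient reply to $s_0$. Let $\tau(s)$ be the point of $[t^-(s),t^+(s)]$ nearest to $t_0$, and put

$$\gamma(s)=F(s,\tau(s))\in\Gamma(I,J).$$

Both $\tau$ and $\gamma$ are Lipschitz, and $\gamma(s_0)=\alpha$. We claim that, for almost every $s$,

$$F_s(s,\tau(s))\in C\ \Longrightarrow\ \gamma'(s)\in C,\tag{6}$$

where, in case (b), the first $C$ is replaced by $\operatorname{int}C$.

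Where $\tau'(s)=0$, this is clear. The points with $\tau(s)=t_0$ and $\tau'(s)\ne0$ form a countable set. So let $0<s<1$, $\tau'(s)\ne0$, and $\tau(s)\ne t_0$. Then $0<\tau(s)<1$, and $\tau$ coincides near $s$ with $t^+$ or with $t^-$. Accordingly, $F_t(s,\tau(s))$ lies in $C$ or in $-C$.

Choose $\lambda\in\Lambda$ with $t_\lambda(s)=\tau(s)$. Then $\lambda F_t=0$ at $(s,\tau(s))$, and $\tau-t_\lambda$ has a local extremum at $s$. The implicit function theorem gives $\tau'(s)=t_\lambda'(s)=-\lambda F_{st}/\lambda F_{tt}$. Hence

$$\gamma'(s)=F_s-\frac{\lambda F_{st}}{\lambda F_{tt}}\,F_t.$$

This expression is unchanged when the direction of $t$ is reversed. So (D), or (D°), proves (6).

In case (a), let $S(s)$ be the set where $F(\cdot,\tau(s))$ takes its greatest value. It is a nonempty closed interval, and $S$ has a closed graph. If $s_0\in S(s_0)$, then $\alpha\in\phi_I(J)$. Otherwise, reversing $I$ if necessary, we may assume $S(s_0)\subset(s_0,1]$.

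Let $s_1>s_0$ be the first $s\geq s_0$ at which $S(s)$ meets $[0,s]$. For $s_0\le s<s_1$, we have $S(s)\subset(s,1]$. A properly quasi $C$-concave function is nondecreasing up to any point where it is greatest, so $F_s(s,\tau(s))\in C$ for these $s$. By (6), $\gamma(s_1)\ge\alpha$, and so $\gamma(s_1)=\alpha$. By closedness, the interval $S(s_1)$ also meets $[s_1,1]$, and hence contains $s_1$. Thus $\alpha\in\phi_I(J)$ again, and (M) follows.

In case (b), it is enough to show that $\alpha\in\operatorname{Max}_wF([0,1],t_0)$. If not, we may assume that $\alpha<_wF(s_1,t_0)$ for some $s_1>s_0$. By concavity, $F_s\in\operatorname{int}C$ at $(s_0,t_0)$, and therefore nearby. For $s>s_0$ close to $s_0$, (6) and maximality give $\gamma(s)=\alpha$. But then $F(s_0,\tau(s))<_w\alpha$, although $t_0$ is an efficient reply to $s_0$.

*Necessity.* Take data satisfying the premises of (D), or of (D°), and put $F(s,t)=f(x+sh,y+td)$ for $|s|,|t|\le1$. There is nothing to prove if $m\le0$. So let $m>0$, which implies $q>0$. For small $\varepsilon>0$, the function $\lambda F(-\varepsilon,\cdot)$ is minimized at a point

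$$t_\varepsilon=\varepsilon m/q+o(\varepsilon).$$

Fix $\kappa\in(0,1)$, and consider the rectangle $R_\varepsilon=[-\varepsilon,0]\times[\kappa t_\varepsilon,t_\varepsilon]$.

In case (b), $F_s\in\operatorname{int}C$ on $R_\varepsilon$ for small $\varepsilon$. In case (a), we show that $F_s\in C$ there. Proper quasi $C$-concavity gives $F_s\in C\cup(-C)$, so it suffices to exclude $-C$. If $b\ne0$, this follows by continuity. If $b=0$, quasiconcavity of $\lambda F(\cdot,0)$ gives $\lambda F_{ss}(0,0)\le0$. On $R_\varepsilon$, we then have

$$\lambda F_s(s,t)=s\,\lambda F_{ss}(0,0)+mt+o(\varepsilon)\ge m\kappa t_\varepsilon+o(\varepsilon)>0.$$

Since $c\in C$, (5) shows that $F(0,\cdot)$ increases strictly along $[0,1]$. In case (a), the set $\Sigma$ of $R_\varepsilon$ is therefore $\{F(0,\kappa t_\varepsilon)\}$. Theorem 3.1(c) with Lemma 2.1(a), or condition (S) in case (b), yields

$$F(-\varepsilon,t_\varepsilon)\le F(0,\kappa t_\varepsilon).$$

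Dividing the difference by $\varepsilon$ and letting $\varepsilon\to0$, we obtain $b-(1-\kappa)(m/q)c\in C$. Finally, let $\kappa\to0$. □

For $C=R^n_+$, it is enough to take the coordinate functionals. Condition (D) then reads, at interior points of each rectangle and for all orientations of its sides,

$$F^i_{tt}F^j_s\ge F^i_{st}F^j_t\quad\text{for all }j,\qquad\text{whenever }F_s\ge0,\ F_t\ge0,\ F^i_t=0.$$

Example 4.1 of Ref. 1 has a family of functions in which a sufficiently large linear term in $x$ restores (H). Theorem 4.1 shows that this is a general phenomenon for smooth games with $X_0=[0,1]$. Let $f$ be any $C^2$ function satisfying (5), and put

$$f_\theta(x,y)=f(x,y)+\theta xe.$$

For large $\theta$, the function $f_\theta$ increases strictly in $x$, so (A) holds, and $b\in C$ forces $h\ge0$. By (5), $\|mc\|\le Lhq$ for a constant $L$ independent of $\theta$. Hence $qb-mc=hq(\theta e+O(1))\in C$. The maximin and minimax sets of $f_\theta$ thus coincide on every subgame. Here the efficient replies may vary with $x$, which condition (i) of Ref. 1, Proposition 4.1, does not allow.

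Assumption (5) cannot be dropped from Theorem 4.1. For $C=R^2_+$, the function $f(x,y)=(x+x^3y,\ x+y)$ on $[-1/2,1/2]\times[0,1]$ satisfies (A) and (D). Yet (M) fails on $[0,1/2]\times[0,1]$, where $(0,1)$ is a maximin value and the minimax set is $\{(1/2,1/2)\}$.

In Theorem 3.2, the assumption that $f(x,\cdot)$ is affine or strictly $C$-convex served only to make the set $G$ convex. We do not know whether $C$-convexity alone is enough there.
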